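\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\I}{\mathbb I}

\begin{document}

\title{Short proofs of capacity and approximation bounds for deep nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Shi and Lin bounded the covering numbers of deep nets with a fixed structure and bounded weights, and deduced a lower bound for the approximation of smooth functions in $L_1$. This paper gives short, self-contained proofs of both theorems. For the first, we measure each neuron in the Lipschitz algebra over the parameter cube, so that a one-line induction replaces the perturbation analysis of two networks. For the second, one average over signs produces a function far from every network, and no packing is constructed. Both proofs give the original bounds with $L$ in place of $L^2$, where $L$ is the depth.
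\end{abstract}

\section{Introduction}

Deep nets can represent some features of data with far fewer parameters than shallow nets. This raises two questions: whether the saving is paid for by a larger capacity, and whether depth helps when smoothness is the only feature available. Guo, Shi and Lin \cite{GSL} answered both for nets with $n$ free parameters and $L$ hidden layers, whose weights and widths are polynomial in $n$. Up to logarithmic factors, their Theorem~1 bounds the metric entropy by $L^2n$, and their Theorem~2 shows that $r$-smooth functions of $d$ variables cannot be approximated at a rate better than $(L^2n)^{-r/d}$.

The original argument uses seven lemmas and covers the network one layer at a time. A shorter route is well known. One shows that the network depends on its parameters in a Lipschitz way, puts the parameters on a grid \cite{AB,SH,OK,PZ}, and compares the resulting cover with a packing of the smooth functions. That route still needs two estimates through the layers, one for the size of the neurons and one for their perturbation, as well as the construction of the packing.

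Our purpose is to shorten both halves. First, we bound the neurons in a submultiplicative norm that already contains the Lipschitz constant, so the size estimate is the only one needed. Second, we observe that no function is close to both a bump and its negative. Multiplying this fact over disjoint bumps gives the lower bound directly. The tools are classical and are credited below. Linear dependence on the depth is also known for closely related classes \cite{SH,OK,OB}, so the contribution lies in the proofs rather than the rates. The proofs rely on no cited result.

Section~\ref{Sec:cap} states the covering number estimate, Section~\ref{Sec:lim} states the lower bound, and Section~\ref{Sec:con} concludes. Appendices A--C contain the complete proofs.

\section{Capacity of Deep Nets}\label{Sec:cap}

In this section we recall the setting of \cite{GSL}, review the known arguments and state the first theorem.

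\subsection{Nets with a fixed structure}

Let $\I=[-1,1]$ and $n,L\in\mathbb N$. Fix widths $d_0=d,d_1,\dots,d_L$ and put $D=\max_{0\le\ell\le L}d_\ell$. A deep net maps $x\in\I^d$ to $\vec a\cdot\vec h_L$, where $\vec h_0=x$ and
\begin{equation}\label{net}
 \vec h_\ell=\sigma_\ell(W_\ell\vec h_{\ell-1}+\vec b_\ell)\in\mathbb R^{d_\ell},
 \qquad \ell=1,\dots,L.
\end{equation}
The activation $\sigma_\ell$ acts on each coordinate. We call the coordinates of $\vec h_\ell$ the neurons of layer $\ell$, and the entries of $W_\ell$, $\vec b_\ell$ and $\vec a$ the weights.

Let $\cR>0$. A \emph{structure} declares each weight to be either a fixed number in $[-\cR,\cR]$ or one of $n$ free parameters ranging over $[-\cR,\cR]$. Several weights may share a parameter. This covers the three kinds of structure in \cite{GSL}: fixed entries, shared entries and mixtures of the two. We write the free parameters as $\cR\theta_1,\dots,\cR\theta_n$ with $\theta\in\I^n$, denote the resulting net by $H_\theta$, and set
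\[
 \cH=\cH_{n,L,\sigma,\cR}=\{H_\theta:\theta\in\I^n\}.
\]
The following assumption, taken from \cite{GSL}, is in force throughout.

\begin{assumption}\label{Ass}
There are $c,c_1\ge1$ such that, for all $\ell$ and all $t,t'\in\mathbb R$,
\[
 |\sigma_\ell(t)-\sigma_\ell(t')|\le c_1|t-t'|,\qquad
 |\sigma_\ell(t)|\le c(|t|+1).
\]
\end{assumption}

We abbreviate
\[
 \kappa=\max\{c,c_1\},\qquad K=\kappa(1+4\cR D).
\]
The covering number $\cN(\varepsilon,V,L_p)$ is the least size of an $\varepsilon$-net of $V$ in $L_p=L_p(\I^d)$, and $\cN(\varepsilon,V)=\cN(\varepsilon,V,L_1)$.

\subsection{A brief review of known proofs}

Covering a class of networks by a grid of parameters is standard; see \cite[Theorem~14.5]{AB}, \cite[Lemma~5]{SH} and \cite[Proposition~1]{OK}. The work lies in bounding the Lipschitz constant of $\theta\mapsto H_\theta$, as in \cite[Proposition~13.1]{PZ} and \cite[Section~3]{PW}.

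When the activations are unbounded, the effect of changing a weight depends on the size of the neuron that it multiplies. The proofs known to us therefore bound the neurons first. They then compare two networks, either by a second recursion that uses the first, or by a telescoping sum together with Lipschitz bounds for the later layers. Recent proofs keep this separation; see \cite[Proposition~24]{ICB} and, for shared weights, \cite[Lemma~F.5]{KD}.

We use instead the norm ``supremum plus Lipschitz constant'' on functions of $\theta$. That this norm is submultiplicative is the starting point of the theory of Lipschitz algebras \cite{Sh}. Carrying a value and its variation through a computation as one object is also the idea of forward-mode automatic differentiation.

\subsection{The covering number estimate}

The following theorem is proved in Appendix A.

\begin{theorem}\label{Thm:cover}
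For all $\cR>0$ and $\varepsilon>0$,
\begin{equation}\label{cover}
 \cN(\varepsilon,\cH,L_\infty)\le\lceil K^{L+1}/\varepsilon\rceil^n.
\end{equation}
In particular, if $\cR D\ge1$ and $c_2=5\cdot2^d\kappa$, then
\begin{equation}\label{cover1}
 \cN(\varepsilon,\cH)\le
 \max\bigl\{1,(c_2\cR D)^{(L+1)n}\varepsilon^{-n}\bigr\}.
\end{equation}
\end{theorem}

Theorem~1 of \cite{GSL} is the bound $(c_2\cR D)^{3(L+1)^2n}\varepsilon^{-n}$, under the convention $\cR\ge1$ made in Appendix~A of that paper. It follows from \eqref{cover1} whenever this quantity is at least $1$. That proviso is implicit in \cite{GSL}, since no covering number of $\cH$ is smaller than $1$.

The order of the entropy bound given by \eqref{cover} cannot be improved in general. Ou and B\"olcskei \cite[Theorem~2.1]{OB} proved a matching lower bound for fully connected ReLU nets of width and depth at least $60$.

\section{Limitations of the Depth}\label{Sec:lim}

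We now turn to the approximation of functions whose only known feature is smoothness.

\subsection{A lower bound for smooth functions}

\begin{definition}
Let $c_0>0$ and $r=s+v$, where $s\ge0$ is an integer and $0<v\le1$. The class $Lip^{(r,c_0)}$ consists of the $s$ times differentiable functions $f$ on $\I^d$ with
\[
 |\partial^\alpha f(x)-\partial^\alpha f(x')|\le c_0\|x-x'\|^v
\]
for all $|\alpha|=s$ and $x,x'\in\I^d$, where $\|\cdot\|$ is the Euclidean norm. We denote by $\cB$ the subclass on which also $|\partial^\alpha f|\le c_0$ for all $|\alpha|\le s$.
\end{definition}

For sets $U,V$ of functions, write
\[
 \dist(U,V,L_p)=\sup_{f\in U}\inf_{h\in V}\|f-h\|_{L_p}.
\]
The next theorem is proved in Appendix C.

\begin{theorem}\label{Thm:lower}
For all $\cR>0$ and $1\le p\le\infty$,
\begin{equation}\label{lower}
 \dist(\cB,\cH,L_p)\ge
 C\bigl[nL\log_2(2+\cR D)+n\log_2n\bigr]^{-\frac rd}.
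\end{equation}
In particular, if $n\ge2$ and $\cR D\ge2$, then
\begin{equation}\label{lower1}
 \dist(\cB,\cH,L_p)\ge
 C'\bigl[Ln\log_2n\,\log_2(\cR D)\bigr]^{-\frac rd}.
\end{equation}
The constants $C,C'>0$ depend only on $c,c_0,c_1,d$ and $r$.
\end{theorem}

Theorem~2 of \cite{GSL} is the weaker form of \eqref{lower1} with $L^2$ in place of $L$ and $Lip^{(r,c_0)}$ in place of $\cB$.

\subsection{Remarks and comparisons}

We use $\cB$ for the following reason. As defined in \cite{GSL}, the class $Lip^{(r,c_0)}$ contains all constants, while $\cH$ is bounded. Their distance is therefore infinite, and the printed inequality holds trivially, including when $n=1$ or $\cR D<2$. The proof in \cite{GSL} uses only bounded functions, and the substance of the theorem is the statement for a bounded class, which is what we prove. For such a class, \eqref{lower1} needs some restriction on $n$ and $\cR D$, because its logarithms vanish at $1$. The bound \eqref{lower} needs none.

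Our test functions are the signed sums of bumps of Kolmogorov and Tikhomirov \cite{KT}. Following Maiorov and Ratsaby \cite{MR}, the proof in \cite{GSL} selects a well separated family of sign vectors by a lemma of Gilbert--Varshamov type. It then transfers the resulting packing to the approximating class and compares packing with covering numbers. Later lower bounds in $L_p$ also pass through packings \cite{AFGM,LSYZ}.

We use Chernoff's exponential moment \cite{Ch} directly against the cover. Such a tail estimate is also the first step in a usual proof of the Gilbert--Varshamov lemma. Our point is that this step suffices once it is applied to an arbitrary $h\in L_1$ instead of a sign vector. The underlying principle, that a random target is unlikely to lie near any one codeword, is the sphere-covering argument of rate-distortion theory. It was applied to neural networks in \cite{GKV,MRV} to identify critical exponents. Table~\ref{Tab} lists the steps that are saved.

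\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Step & Standard route & This paper\\ \hline
Size of the neurons & yes & yes\\ \hline
Separate perturbation estimate & yes & no\\ \hline
Grid of parameters & yes & yes\\ \hline
Smoothness of sums of bumps & yes & yes\\ \hline
Tail estimate for signs & yes & yes\\ \hline
Selection of a separated code & yes & no\\ \hline
Packing of the smooth class & yes & no\\ \hline
Comparison of packing and cover & yes & no\\ \hline
Choice of the scale & yes & yes\\ \hline
\end{tabular}
\medskip
\caption{Steps in a self-contained proof of both theorems}\label{Tab}
\end{table}

For fully connected nets of fixed depth with $\cR\ge1$ and $n$ of order $D^2$, the bound \eqref{lower} has order $[D^2\log(2\cR D)]^{-r/d}$. For $r\le1$, Li, Shen, Yang and Zhang \cite{LSYZ} obtained this order and showed that a particular Lipschitz activation attains it.

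\section{Conclusion}\label{Sec:con}

The two theorems of \cite{GSL} follow from two product inequalities. The Lipschitz norm is submultiplicative, which bounds the capacity of a deep net in one pass through its layers. The exponential moment of an $L_1$ distance factors over disjoint cubes, which turns that bound into a lower bound for approximation.

\section*{Appendix A: Proof of Theorem \ref{Thm:cover}}

For a Lipschitz function $u:\I^n\to\mathbb R$, let $[u]$ be its Lipschitz constant with respect to the maximum norm $|\cdot|_\infty$, and define the norm
\[
 \|u\|_*=\sup|u|+[u].
\]
The product rule $[uw]\le[u]\sup|w|+[w]\sup|u|$ and Assumption~\ref{Ass} give, respectively,
\begin{equation}\label{rules}
 \|uw\|_*\le\|u\|_*\|w\|_*,\qquad
 \|\sigma_\ell\circ u\|_*\le\kappa(1+\|u\|_*).
\end{equation}

Fix $x\in\I^d$ and regard all weights and neurons as functions of $\theta$. Each weight has norm at most $2\cR$. We claim that each neuron of layer $\ell$ has norm at most $K^\ell$. For $\ell=0$ the neurons are constants in $\I$. If the claim holds for layer $\ell-1$, then by \eqref{net} and \eqref{rules} a neuron of layer $\ell$ has norm at most
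\[
 \kappa\bigl(1+2\cR DK^{\ell-1}+2\cR\bigr)\le K^\ell.
\]
The output therefore has norm at most $2\cR DK^L\le K^{L+1}$. Since $x$ was arbitrary,
\[
 \|H_\theta-H_{\theta'}\|_{L_\infty}\le K^{L+1}|\theta-\theta'|_\infty.
\]
Cut $\I^n$ into $q^n$ equal cubes, where $q=\lceil K^{L+1}/\varepsilon\rceil$. Every $\theta$ is within $1/q$ of a center, so the nets at the centers form an $\varepsilon$-net of $\cH$. This proves \eqref{cover}.

Since $\|\cdot\|_{L_1}\le2^d\|\cdot\|_{L_\infty}$ and $\lceil t\rceil\le\max\{1,2t\}$ for $t>0$, it follows that
\begin{equation}\label{cover2}
 \cN(\varepsilon,\cH)\le\max\{1,2^{d+1}K^{L+1}/\varepsilon\}^n.
\end{equation}
If $\cR D\ge1$, then $K\le5\kappa\cR D$. Together with $2^{d+1}\le2^{d(L+1)}$, this gives \eqref{cover1}. \qed

\section*{Appendix B: From Covering Numbers to Lower Bounds}

The passage from capacity to approximation does not involve networks.

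\begin{theorem}\label{Thm:rel}
Let $n\in\mathbb N$ and $M\ge3$. If a nonempty set $V\subseteq L_1$ satisfies $\cN(\varepsilon,V)\le(M/\varepsilon)^n$ for all $0<\varepsilon\le1$, then
\[
 \dist(\cB,V,L_1)\ge C_0\,[n\ln(nM)]^{-r/d},
\]
where $C_0>0$ depends only on $c_0,d$ and $r$.
\end{theorem}

Taking $M$ to be a constant multiple of $n^\beta$ recovers \cite[Theorem~3]{GSL}, apart from the value of the constant.

\begin{proof}
\emph{The bumps.} Fix a nonzero $g\in C^\infty(\mathbb R^d)$ with compact support in $(0,1)^d$. Multiply it by a small constant so that $\gamma:=\int|g|\le1$ and $|\partial^\alpha g|\le c_0/(2d)$ for $|\alpha|\le s+1$. For $k\in\mathbb N$, $j\in\{0,\dots,k-1\}^d$ and signs $\tau_j=\pm1$, put
\[
 g_j(x)=k^{-r}g(kx-j),\qquad f_\tau=\sum_j\tau_jg_j.
\]
The $g_j$ are supported in the disjoint cubes $Q_j=(j+(0,1)^d)/k\subset\I^d$, and each has $L_1$ norm $\mu=\gamma k^{-r-d}$. By disjointness, $|\partial^\alpha f_\tau|\le c_0k^{|\alpha|-r}/(2d)$ for $|\alpha|\le s+1$. For $|\alpha|=s$, the bounds of orders $s$ and $s+1$ give
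\begin{align*}
 |\partial^\alpha f_\tau(x)-\partial^\alpha f_\tau(x')|
 &\le c_0k^{-v}\min\{1,k\|x-x'\|\}\\
 &\le c_0\|x-x'\|^v.
\end{align*}
Hence every $f_\tau$ lies in $\cB$.

\emph{The average.} Let $h\in L_1$. By the triangle inequality, at least one of $g_j$ and $-g_j$ is at distance $\mu$ or more from $h$ in $L_1(Q_j)$. So, for independent uniform signs,
\begin{align*}
 \mathbb E\,e^{-\|f_\tau-h\|_{L_1}/\mu}
 &\le\prod_j\mathbb E\,e^{-\|\tau_jg_j-h\|_{L_1(Q_j)}/\mu}\\
 &\le\Bigl(\frac{1+e^{-1}}2\Bigr)^{k^d}\le e^{-k^d/3}.
\end{align*}
Sum this over all $h$ in a smallest $\varepsilon$-net of $V$. For some $\tau$ the sum, and hence each of its terms, is at most $\cN(\varepsilon,V)e^{-k^d/3}$. This $f_\tau$ is at distance at least $\mu(k^d/3-\ln\cN(\varepsilon,V))$ from every point of the $\varepsilon$-net. Therefore
\begin{equation}\label{key}
 \dist(\cB,V,L_1)\ge
 \mu\bigl(k^d/3-\ln\cN(\varepsilon,V)\bigr)-\varepsilon.
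\end{equation}

\emph{The scale.} Put $T=\ln(nM)\ge1$ and, for a constant $A\ge1$, take
\[
 k=\lceil A(nT)^{1/d}\rceil,\qquad
 \varepsilon=\mu k^d/9=\gamma k^{-r}/9\le1.
\]
Since $k\le2AnT$, we have $\ln k\le\ln(2A)+2T$, and so
\begin{align*}
 \ln\cN(\varepsilon,V)&\le n\bigl[\ln M+\ln(9/\gamma)+r\ln k\bigr]\\
 &\le nT\bigl[1+\ln(9/\gamma)+r\ln(2A)+2r\bigr].
\end{align*}
Fix $A$, depending only on $\gamma,d$ and $r$, so large that the last bracket is at most $A^d/9$. Then $\ln\cN(\varepsilon,V)\le k^d/9$, and \eqref{key} yields
\[
 \dist(\cB,V,L_1)\ge3\varepsilon-\varepsilon-\varepsilon
 \ge\frac{\gamma}{9(2A)^r}\,(nT)^{-r/d}.\qedhere
\]
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{Thm:lower}}

By \eqref{cover2}, Theorem~\ref{Thm:rel} applies to $V=\cH$ with $M=2^{d+1}K^{L+1}\ge4$. Since $K\le4\kappa(2+\cR D)$,
\[
 \ln(nM)\le C_1\bigl[L\log_2(2+\cR D)+\log_2n\bigr],
\]
where $C_1$ depends only on $\kappa$ and $d$. This gives \eqref{lower} for $p=1$, and then for every $p$ because $\|\cdot\|_{L_1}\le2^d\|\cdot\|_{L_p}$. If $n\ge2$ and $\cR D\ge2$, then $2+\cR D\le(\cR D)^2$, so the last bracket is at most $3L\log_2n\,\log_2(\cR D)$. This gives \eqref{lower1}. \qed

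\end{document}
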